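# On the Counting Gap in Conditional Neural Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The predictions of a Bayesian model depend on the number $n$ of observations, typically through a term of order $1/n$. A conditional neural process (CNP) averages its context and is never told $n$. We ask whether it can recover $1/n$ from the average. For a width-$d$ encoder bounded by $B$ and an $L$-Lipschitz decoder, the answer changes at a threshold set by $d$ and $K=LB$. Once $K$ exceeds an absolute constant, one model returns $1/n$ exactly, with probability $1-O(e^{-cd})$, for each $n\le K^d$. On ranges of $n$ longer than $(dK)^{O(d)}$, every model has average relative squared error at least $(1-\varepsilon)\,2/(d+2)$, and the constant $2/(d+2)$ is attained. We then determine how closely a CNP can follow a Gaussian process of rank $k$. Above an explicit minimal width, the optimal asymptotic excess log-loss is exactly $2/(d-k+2)$ times that of plug-in least squares.

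## 1 Introduction

A conditional neural process (Garnelo et al., 2018) encodes each context point, averages the encodings, and decodes the average into a prediction. Young (2026a) showed that if the encoder is bounded and the decoder is Lipschitz, one more context point moves the prediction by $O(1/n^2)$ in KL divergence. This conditioning consistency gap was proposed as a measure of how nearly a CNP behaves like a valid stochastic process.

A valid process with a gap of that order must also do something else. Its expected gap equals the decrease of its predictive entropy, so the entropy must contain a term proportional to $1/n$. This term is the epistemic uncertainty. To reproduce it a CNP has to output $1/n$, although mean aggregation divides out the context size.

Duplicating a context leaves its mean unchanged, so counting is impossible in the worst case. Random contexts leave two traces of $n$. The mean fluctuates on the scale $n^{-1/2}$, and for a discrete encoder it lies on a lattice of spacing $1/n$. Since the desired output is itself of size $1/n$, a Lipschitz decoder is just sensitive enough to use either trace. How well can such a model count?

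We answer this in terms of the width $d$ and the product $K=LB$ that appears in Young's bound. Reading the lattice gives exact counting up to $n=K^d$, with exponentially small failure probability (Theorem 3). Reading the fluctuations gives relative squared error at most $2/(d+2)$ for all $n$ (Theorem 2). Our main result is that on ranges longer than $(dK)^{O(d)}$, no encoder and decoder improve appreciably on the second method (Theorem 1). For $K\ge d$, the transition therefore occurs at $\log n=\Theta(d\log K)$.

The same transition governs the approximation of a finite-rank Gaussian process (Theorem 4). As $n\to\infty$ we obtain the optimal constant for every sufficient width (Theorem 5).

## 2 Related Work

Xu et al. (2019) observed that mean aggregation retains the proportions of a multiset and loses its size. Lower bounds on the width of pooled representations (Wagstaff et al., 2019; Syed et al., 2026) concern worst-case inputs, as does the study of token counting in transformers by Yehudai et al. (2024). Counting from random projections is classical in streaming, and the estimator in Theorem 2 is a shrunken form of the second-moment sketch of Alon et al. (1999). We know of no earlier lower bound for recovering the sample size from a mean of independent encodings.

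The closest results on neural processes are due to Young. Young (2026b) shows that generic Gaussian process (GP) posterior means are not exactly representable at finite width, and notes that least squares on $k$ features fits in width $k(k+3)/2$. Young (2026c) bounds the divergence between GP and latent neural process predictions for particular encoders. That paper finds an amortization gap of order $1/n$ that improves to $O(1/n^2)$ with second-order features, and asks for matching lower bounds. Our bounds for CNPs range over all encoders, and they isolate a cost that appears only when one model serves many context sizes. The $1/n^2$ advantage of Bayesian over plug-in prediction is classical (Komaki, 1996).

Lemma 1 uses the information inequality method of Hodges & Lehmann (1951). Theorem 3 is in the spirit of the least common denominator estimates of Rudelson & Vershynin (2008). The main new tool is the Gaussian comparison in Lemma 2. Wasserstein central limit theorems (Zhai, 2018) are too coarse for our purpose, and Theorem 3 shows that the comparison we need is false without further conditions.

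## 3 Setup

Outputs are scalar, and $C_n=\{(x_j,y_j)\}_{j=1}^n$ denotes a context. Until Section 7 its points are i.i.d., and the constants $c>0$ and those in $O(\cdot)$ are absolute.

**Definition 1** (CNP, Width and Gain). *A CNP of width $d$ has a measurable encoder $h$ with values in $\mathbb R^d$ and measurable decoders $\mu$ and $\sigma>0$. It predicts*

$$\mathcal N\big(\mu(x,r_n),\,\sigma(x,r_n)^2\big),\qquad r_n=\frac1n\sum_{j=1}^n h(x_j,y_j).$$

*It has gain at most $K$ if $\|h\|\le B$ and all $\mu(x,\cdot)$, $\sigma(x,\cdot)$ are $L$-Lipschitz, with $LB\le K$.*

For a CNP with $\sigma\ge\sigma_{\min}$, Theorem 2 of Young (2026a) reads

$$\Delta_n=D_{\mathrm{KL}}\big(p(\cdot\mid x_\dagger;C_{n+1})\,\|\,p(\cdot\mid x_\dagger;C_n)\big)=O\!\left(\frac{K^2}{\sigma_{\min}^2n^2}\right)\quad\text{as } n\to\infty .$$

## 4 The Counting Gap

Suppose that $p$ is the predictive distribution of a valid process and that the data come from that process. Let $H_n=-\mathbb E\log p(y_\dagger\mid x_\dagger;C_n)$ be finite. Then $\mathbb E\Delta_n=H_n-H_{n+1}$. If $\mathbb E\Delta_n\sim a/n^2$, summation gives $H_n=H_\infty+a/n+o(1/n)$. This motivates the following task.

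**Definition 2** (Counting Gap). *A counter of width $d$ and gain at most $K$ is an encoder $h$ into $\mathbb R^d$ with $\|h\|\le B$, together with an $L$-Lipschitz function $g:\mathbb R^d\to\mathbb R$, where $LB\le K$. Its counting gap, and the average of that gap over the scales up to $N$, are*

$$R_n=\mathbb E\big(n\,g(r_n)-1\big)^2,\qquad \bar R_N=\frac1{\log N}\int_0^{\log N}R_{\lceil e^t\rceil}\,dt .$$

For integer $N\ge2$ we have $\bar R_N\le\max_{n\le N}R_n$. The counter $g=0$, which reports no epistemic uncertainty, has gap 1.

## 5 Results

We begin with the case where the representation is exactly Gaussian. For $W\ge1$, let $w(t)=(2/W)\sin^2(\pi t/W)$, a probability density on $[0,W]$.

**Lemma 1** (Counting from a Gaussian). *Let $(P_t)_{0\le t\le W}$ be a smooth family of Gaussian laws with common support and Fisher information at most $I$. Every bounded measurable $F$ satisfies*

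$$\int_0^W w(t)\,\mathbb E_t(e^tF-1)^2\,dt\ \ge\ \big(\sqrt{1+I}+2\pi/W\big)^{-2}.$$

*Proof.* Put $b(t)=\mathbb E_te^tF-1$, $v(t)=\operatorname{Var}_t(e^tF)$ and $R=b^2+v$. Differentiating $b$ and applying Cauchy–Schwarz gives $|1+b-b'|\le\sqrt{Iv}$. Hence

$$1-b'\le|b|+\sqrt{Iv}\le\sqrt{(1+I)R}.$$

Integrate against $w$, which vanishes at both endpoints. Since $\int w'^2/w=4\pi^2/W^2$,

$$1\le\sqrt{1+I}\int w\sqrt R-\int w'b\le\big(\sqrt{1+I}+2\pi/W\big)\Big(\int wR\Big)^{1/2}.\qquad\square$$

A decoder can distinguish the true representation from a Gaussian by resonating with its lattice. However, the lattice dilates as $n$ changes, and a bounded function cannot resonate at many frequencies at once. The next lemma makes this quantitative.

**Lemma 2** (Gaussian Comparison under Dilation). *Let $S_n$ be the partial sums of i.i.d. centered vectors $Z_j\in\mathbb R^d$ with $\|Z_j\|\le1$ and covariance $\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Let $m\ge1$ and $Q\ge\max(Q_0,d,\log m)$, where $Q_0$ is a large absolute constant. Assume*

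$$s_i:=\sqrt{m\lambda_i}\ge Q^{40i}\qquad(1\le i\le d).$$

*Put $\eta=Q^{-15}$ and $X_\tau=S_{\lceil\tau m\rceil}/\tau$, and let $G_\tau$ be centered Gaussian with the covariance of $X_\tau$. Then every $Q$-Lipschitz $F_0:\mathbb R^d\to[-1,1]$ satisfies*

$$\frac1\eta\int_1^{1+\eta}\big|\mathbb EF_0(X_\tau)-\mathbb EF_0(G_\tau)\big|\,d\tau=O(1/Q).$$

*Proof.* Note that $m\ge Q^{80}$, and write $n=\lceil\tau m\rceil\in[m,2m]$. Let $F$ be the convolution of $F_0$ with $\mathcal N(0,Q^{-6}I)$. Since $|F-F_0|\le1/Q$, it suffices to treat $F$.

*Step 1: resonant frequencies.* Let $\chi$ be the characteristic function of $Z_1$, and define $\omega\ge0$ by

$$\omega(\xi)^2=1-|\chi(\xi)|^2=2\,\mathbb E\sin^2\!\big(\xi\cdot(Z_1-Z_2)/2\big).$$

The function $\omega$ is even, and it is subadditive by Minkowski's inequality. Since $\sin^2u\ge u^2/2$ on $[-1,1]$, we have $\omega(\xi)^2\ge\frac12\sum_i\lambda_i\xi_i^2$ for $\|\xi\|\le1$.

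Let $\Omega=\{\xi:\|\xi\|\le Q^6,\ m\,\omega(\xi)^2\le Q^6\}$, and let $\mathcal L$ be a maximal 1-separated subset of $\Omega$ containing $0$. By volume, $|\mathcal L|\le Q^{7d}\le e^{Q^2}$. Each $\xi\in\Omega$ is within distance 1 of some $\ell\in\mathcal L$. Subadditivity gives $m\,\omega(\xi-\ell)^2\le4Q^6$, so

$$|\xi_i-\ell_i|\le3Q^3/s_i\quad\text{for all }i.\tag{1}$$

*Step 2: localization.* Take the de la Vallée Poussin kernel

$$\kappa(v)=\frac{\sin v\,\sin((1+1/Q)v)}{\pi v^2}.$$

Its transform $\hat\kappa(\xi)=\int\kappa(v)e^{\mathrm i\xi v}dv$ takes values in $[0,1]$, equals 1 on $[-1/Q,1/Q]$, and vanishes outside $[-3,3]$. We have $|\kappa(v)|\le\min(1,v^{-2})$, and Cauchy–Schwarz gives $\|\kappa\|_1\le\sqrt{1+1/Q}$. Bernstein's inequality for band-limited functions gives $\|\kappa^{(j)}\|_p\le3^j\|\kappa\|_p$ for $p=1,2$. Set

$$b_i=Q^5/s_i,\qquad\Psi(v)=\prod_ib_i\kappa(b_iv_i),\qquad V(x,\xi)=\int F(x+v)\Psi(v)e^{-\mathrm i\xi\cdot v}\,dv .$$

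Then $\int\Psi=1$ and $|V|\le\|\Psi\|_1\le2$. We claim that

$$\mathbb EF(X_\tau)=\sum_{\ell\in\mathcal L}\mathbb EV(X_\tau,\tau\ell)+O(1/Q).\tag{2}$$

The error in (2) is the integral of $F_0$ against a complex measure with Fourier transform

$$\chi(\xi/\tau)^n\,e^{-\|\xi\|^2/(2Q^6)}\Big(1-\sum_\ell\hat\Psi(\xi-\tau\ell)\Big).$$

The translates of $\hat\Psi$ have disjoint supports, so the last factor lies in $[0,1]$. By (1) it vanishes when $\xi/\tau\in\Omega$. Otherwise either $\|\xi\|>Q^6$ or $|\chi(\xi/\tau)|^n\le e^{-Q^6/2}$. The transform is therefore bounded by $e^{-Q^6/4}e^{-\|\xi\|^2/(4Q^6)}$, and the measure has a density bounded by $e^{-Q^6/5}$. Its variation on the cube $[-e^{Q^3},e^{Q^3}]^d$ is at most $e^{2Q^4-Q^6/5}$.

Outside the cube, we dominate the variation by $1+|\mathcal L|$ positive measures. Each is a convolution of the law of $X_\tau$, the smoothing Gaussian, and either $\delta_0$ or $|\Psi|$. Since $\|X_\tau\|\le2e^Q$ and $1/b_i\le e^Q$, each has mass $O(Qe^{Q-Q^3})$ there. This proves (2).

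*Step 3: the zero frequency.* Put $\beta(z)=\sum_ib_i|z_i|$. The third derivative of $V(\cdot,0)$ in direction $z$ is $O(\beta(z)^3)$. We have $\beta(Z_1)\le Q^{-34}$ and $\mathbb E\beta(Z_1)^2\le Q^{12}/m$. For a Gaussian vector with the same covariance, $\mathbb E\beta^3=O(Q^{18}m^{-3/2})$. Replacing the summands by Gaussians one at a time gives

$$\mathbb EV(X_\tau,0)=\mathbb EV(G_\tau,0)+O(Q^{-22}).$$

If $|b_iv_i|\le Q^3$ for all $i$, a shift by $v$ changes the law of $G_\tau$ by $O(\sum_i|v_i|/s_i)=O(1/Q)$ in total variation. The remaining $v$ have $|\Psi|$-mass $O(d/Q^3)$. Hence $\mathbb EV(G_\tau,0)=\mathbb EF(G_\tau)+O(1/Q)$.

*Step 4: one nonzero frequency.* Let $u=X_\tau-X_1$. Its $i$th coordinate is a sum of independent centered terms bounded by 1, with total variance at most $3\eta s_i^2$. By Bernstein's concentration inequality, the event $E_\tau=\{\max_ib_i|u_i|\le1/Q\}$ fails with probability at most $2de^{-cQ^3}$. Its complement contributes $O(1/Q)$ to the whole sum in (2).

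For a multi-index $\alpha$, put $\Psi_\alpha(v)=\prod_ib_i\kappa^{(\alpha_i)}(b_iv_i)$. The Taylor series of $\Psi(v-u)$ in $u$ converges in $L^1(dv)$. On $E_\tau$ it gives

$$|V(X_\tau,\tau\ell)|\le\sum_\alpha\frac{Q^{-|\alpha|}}{\alpha!}|T_\alpha(\tau)|,\qquad T_\alpha(\tau)=\int F(X_1+v)\Psi_\alpha(v)e^{-\mathrm i\tau\ell\cdot v}\,dv .$$

Fix $\ell\ne0$, and let $i$ attain $A_\ell=\max_is_i|\ell_i|$. For fixed $X_1$, the function $T_\alpha$ is the Fourier transform of a measure on $\mathbb R$ dominated by the image of $|\Psi_\alpha|$ under $v\mapsto\ell\cdot v$. This image is a convolution of $d$ measures. Using the $L^2$ norm for factor $i$ and the total mass for the others, its density has $L^2$ norm $O\big(3^{|\alpha|}(Q^5/A_\ell)^{1/2}\big)$.

By Plancherel and Cauchy–Schwarz, the average of $|T_\alpha|$ over $[1,1+\eta]$ is $O(3^{|\alpha|}Q^{10}A_\ell^{-1/2})$. Since $\sum_\alpha(3/Q)^{|\alpha|}/\alpha!=e^{3d/Q}\le e^3$,

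$$\frac1\eta\int_1^{1+\eta}\mathbb E\big[|V(X_\tau,\tau\ell)|\mathbf 1_{E_\tau}\big]\,d\tau=O\big(Q^{10}A_\ell^{-1/2}\big).\tag{3}$$

*Step 5: summation.* Fix $j\ge0$. If $A_\ell\le Q^{40j+39}$, then $|\ell_i|\le1/Q$ for all $i>j$. Such frequencies remain $\frac12$-separated after projection to the first $\min(j,d)$ coordinates, so there are at most $Q^{7j}$ of them. For $j=0$ the only one is $\ell=0$. Therefore

$$\sum_{\ell\ne0}Q^{10}A_\ell^{-1/2}\le\sum_{j\ge1}Q^{10+7j-(40j-1)/2}=O(Q^{-2}).$$

Together with (2), (3) and Step 3, this proves the lemma. $\square$

An encoder may have very different variances in different directions, for example if it uses rare features. The next definition identifies the context sizes at which this does not interfere with Lemma 2.

**Definition 3** (Regular Scale). *Let $\|h\|\le B$, with mean $\rho$ and covariance $\Sigma$. Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\Sigma/(4B^2)$. A real $m\ge1$ is $Q$-regular if, for every $j\ge1$, fewer than $j$ of the numbers $\sqrt{m\lambda_i}$ lie in $(Q^{-3},Q^{40j})$.*

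**Lemma 3** (Most Scales Are Gaussian). *The set of $\log m$ for which $m$ is not $Q$-regular has measure at most $172\,d\log Q$. Suppose $m$ is $Q$-regular and $Q\ge\max(Q_0,d,2\log m,e^W)$. Let $F:\mathbb R^d\to[-1,1]$ be $Qm/(2B)$-Lipschitz, and let $\tilde r_t\sim\mathcal N(\rho,e^{-t}\Sigma/m)$. Then*

$$\int_0^W\big|\mathbb EF(r_{\lceil me^t\rceil})-\mathbb EF(\tilde r_t)\big|\,dt=O(W/Q).$$

*Proof.* Put $z=\log m/(2\log Q)$, and put $z_i=-\log\lambda_i/(2\log Q)$ for $\lambda_i>0$. If $m$ is irregular, then for some $j$ the interval $(z-40j,z+3)$ contains at least $j$ of the $z_i$, and its length is at most $43j$. Any compact set of irregular $z$ has a finite cover by such intervals in which no point is covered more than twice. The total length of this cover is at most $86d$, which proves the first claim.

For the second claim, set $Z=(h-\rho)/(2B)$. Delete from $r_n-\rho$ and $\tilde r_t-\rho$ the eigendirections with $\sqrt{m\lambda_i}\le Q^{-3}$. The deleted parts have expected norm at most $2B\sqrt d\,Q^{-3}/m$, so each expectation changes by $O(1/Q)$. If no direction remains, we are done.

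Otherwise $m\ge Q^{80}$, and the remaining eigenvalues, in increasing order, satisfy the hypothesis of Lemma 2 at every $m'\in[m,e^Wm]$. Apply that lemma at $m'$ to $x\mapsto F(\rho+2Bx/m')$, with $me^t=\tau m'$. Replacing $\tau m'$ by $\lceil\tau m'\rceil$ in the normalizations costs $O(Q/\sqrt m)$. Covering $[0,W]$ by consecutive intervals of length $\log(1+\eta)$ finishes the proof. $\square$

**Theorem 1** (Counting Barrier). *For each $\varepsilon\in(0,1)$ there is a constant $a_\varepsilon$ with the following property. For every data distribution and every counter of width $d$ and gain at most $K$, where $K\ge1$,*

$$\bar R_N\ge(1-\varepsilon)\,\frac2{d+2}\qquad\text{whenever }N\ge(2dK)^{a_\varepsilon d}.$$

*This remains true if the squared error in $R_n$ is capped at $a_\varepsilon$.*

*Proof.* Choose $W\ge1$ with $(1+2\pi/W)^{-2}\ge1-\varepsilon/3$. Let $Q=q\,dK\log N$, where $q$ is large and depends only on $\varepsilon$. Fix a $Q$-regular $m\in[Q,Ne^{-W}]$, and let $F$ be $mg$ clipped to $[0,1]$. For $t\in[0,W]$ and $n=\lceil me^t\rceil$, we have $m/n\in[0,1]$, so

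$$\min\{(ng-1)^2,e^{2W}\}\ge(nF/m-1)^2=(e^tF-1)^2-O(e^W/Q).$$

Lemma 3 applies to $F$ and $F^2$. The family $\mathcal N(\rho,e^{-t}\Sigma/m)$ has Fisher information $\operatorname{rank}(\Sigma)/2\le d/2$. By Lemma 1,

$$\int_0^Ww(t)R_{\lceil me^t\rceil}\,dt\ge\Big(1-\frac\varepsilon3\Big)\frac2{d+2}-O\Big(\frac{e^{2W}}Q\Big)\ge\Big(1-\frac{2\varepsilon}3\Big)\frac2{d+2}.$$

This also holds with the error capped at $e^{2W}$.

Integrate over the allowed values of $\log m$, which have measure at least $\log N-174\,d\log Q$. The left side integrates to at most $\bar R_N\log N$. Writing $\log N=y\,d\log(2dK)$, we have $\log Q\le\log(qy)+3\log(2dK)$. Hence $174\,d\log Q\le(\varepsilon/3)\log N$ once $y$ exceeds a constant depending only on $\varepsilon$. $\square$

**Remark 1** (Role of the Lipschitz Condition). *With a merely measurable readout, width one suffices to count exactly. Give $h$ a nonatomic law on a compact subset of $\mathbb R$ that is linearly independent over $\mathbb Q$. The encodings are almost surely distinct, and their mean then determines $n$.*

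## 6 Tightness of Bounds

We now show that the constant in Theorem 1 is optimal, and that the threshold is optimal up to a constant factor in the exponent when $K\ge d$. The input distribution is assumed nonatomic, so an encoder depending only on $x$ can have any prescribed law.

**Theorem 2** (The Constant Is Attained). *For every $d$ there is a counter of gain at most 2 with $R_n\le2/(d+2)$ for all $n$.*

*Proof.* Let $h$ be uniform on $\{\pm d^{-1/2}\}^d$, and let $g(r)=\frac d{d+2}\min(1,\|r\|^2)$. The variable $n\|r_n\|^2$ has mean 1 and variance at most $2/d$. Thus $R_n\le(4+2d)/(d+2)^2$. $\square$

**Theorem 3** (Exact Counting below the Threshold). *There is an absolute constant $K_0$ such that, for $d\ge5$ and $K\ge K_0$, some counter of width $d$ and gain at most $K$ satisfies*

$$\mathbb P\big(g(r_n)\ne1/n\big)=O(e^{-cd})\quad\text{and}\quad R_n=O(e^{-cd})\qquad\text{for every }n\le K^d .$$

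*Proof.* Let $h=\zeta/\sqrt d$, where the coordinates of $\zeta(x)$ are independent and equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Write $S=\sum_{j\le n}\zeta(x_j)$, so that $r_n=S/(n\sqrt d)$. Call $a\in\mathbb Z^d$ *$n$-typical* if

- at least $d/4$ coordinates are nonzero,
- at most $d/100$ coordinates exceed $10\sqrt n$ in absolute value, and
- $\|a\|^2\ge nd/4$.

Each $S_i$ is nonzero with probability at least $1/2$, and $\mathbb P(|S_i|>10\sqrt n)\le1/200$. The variable $S_i^2/n$ has mean $1/2$ and second moment at most 1. By Chernoff bounds, $S$ is $n$-typical with probability $1-O(e^{-cd})$.

Call an $n$-typical vector $a$ *ambiguous* if, for some $n'<n$ and some $n'$-typical $b$,

$$\frac1{n'}-\frac1n>\frac K{\sqrt d}\Big\|\frac an-\frac b{n'}\Big\| .$$

We first show that an ambiguous vector has arithmetic structure. Put $\alpha=n'/n$ and $\delta=10/K$. Then $\|\alpha a-b\|<\sqrt d(1-\alpha)/K$. So there is a set $\mathcal I$ of at least $0.98d$ coordinates on which

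$$|\alpha a_i-b_i|<\delta(1-\alpha)\quad\text{and}\quad|a_i|\le10\sqrt n.$$

Let $p\in\mathcal I$ maximize $|a_p|$. Some $i\in\mathcal I$ has $b_i\neq0$, so $\alpha|a_p|>1-\delta$. It follows that $0<|b_p|<|a_p|$. Also $|a_ib_p/a_p-b_i|<2\delta$ for $i\in\mathcal I$. Reducing $b_p/a_p$ modulo 1 gives a fraction $u/q\in(0,1)$ in lowest terms with

$$q\mid a_p,\qquad2\le q\le10\sqrt n,\qquad\operatorname{dist}(ua_i/q,\mathbb Z)<2\delta\quad(i\in\mathcal I).\tag{4}$$

We now bound the probability that $a=S$ has this structure. Fix $\mathcal I$ and $p$, and condition on $S_p$, where $0<|S_p|\le10\sqrt n$. There are at most $10\sqrt n$ possible fractions, and at most $q$ of them have denominator $q$.

For $i\ne p$, any residue class modulo $q$ contains $S_i$ with probability at most $1/2$, as one sees by conditioning on all summands but one. The law of $S_i$ is unimodal with largest atom at most $n^{-1/2}$, so this probability is also at most $1/q+n^{-1/2}\le11/q$. The last condition in (4) allows one residue if $q\le1/(2\delta)$, and at most $6\delta q$ residues otherwise. With $\gamma=0.98d-1$, the conditional probability of (4) is at most

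$$\sum_{q\ge2}q\,\min\Big(\frac12,\frac{11}q\Big)^\gamma+10\sqrt n\,(66\delta)^\gamma=O(2^{-\gamma}).$$

Here we used $\gamma\ge3$, $\sqrt n\le K^{d/2}\le K^{2\gamma/3}$ and $K\ge K_0$. There are at most $d\,2^{0.15d}$ choices of $(\mathcal I,p)$. Hence $S$ is ambiguous with probability $O(2^{-d/2})$.

For each $n\le K^d$ and each $n$-typical, unambiguous $a$, set $g_0(a/(n\sqrt d))=1/n$. By the definition of ambiguity, $g_0$ is well defined and $K$-Lipschitz. Extend it to $\mathbb R^d$ with the same constant by McShane's theorem, and put

$$g(r)=\min\big\{\max(g_0(r),0),\ 4\min(1,\|r\|^2)\big\}.$$

This function is $K$-Lipschitz, and it keeps the assigned values because $\|a\|^2\ge nd/4$. The first claim follows. Since $0\le ng(r_n)\le4n\|r_n\|^2$ and $\mathbb E(n\|r_n\|^2)^4=O(1)$, Cauchy–Schwarz gives the second. $\square$

## 7 Distance to a Gaussian Process

We now compare a CNP with a valid process. Inputs are i.i.d. from a nonatomic law, and

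$$y=\phi(x)^\top\theta+\mathcal N(0,1),\qquad\theta\sim\mathcal N(0,\Lambda),\quad\Lambda\succ0,$$

where $\phi$ is bounded and $\mathbb E\phi\phi^\top=I_k$. After rescaling, this covers every centered GP with a bounded kernel of finite rank and Gaussian observation noise. Constants in this section may depend on the GP.

Let $\hat M$ and $\hat b$ be the context averages of $\phi\phi^\top$ and $y\phi$. Writing $\phi=\phi(x_\dagger)$ at the target, the posterior predictive is $\mathcal N(\mu_n,\sigma_n^2)$ with

$$\mu_n=\phi^\top\Big(\hat M+\frac{\Lambda^{-1}}n\Big)^{-1}\hat b,\qquad\sigma_n^2=1+\frac1n\phi^\top\Big(\hat M+\frac{\Lambda^{-1}}n\Big)^{-1}\phi .\tag{5}$$

Let $\mathrm{KL}$ be the divergence from this law to the CNP's prediction. Its expectation $\mathcal D_n$ over $\theta$, $C_n$ and $x_\dagger$ is the excess log-loss of the CNP.

Write $\delta_\mu=\mu-\mu_n$ and $\delta_\sigma=\sigma-\sigma_n$. Since $1\le\sigma_n=O(1)$, the Gaussian KL formula gives

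$$\mathrm{KL}\ge c\min(1,\delta_\mu^2+\delta_\sigma^2),\qquad\text{and}\qquad\mathrm{KL}\le2(\delta_\mu^2+\delta_\sigma^2)\ \text{ if }\sigma\ge1.\tag{6}$$

As $\delta_\mu,\delta_\sigma\to0$ and $\sigma_n\to1$, it also gives (compare Young, 2026a, Lemma 1)

$$\mathrm{KL}=(1+o(1))\big(\delta_\mu^2/2+\delta_\sigma^2\big).\tag{7}$$

**Theorem 4** (Threshold for GP Prediction). *There are $a,c>0$ such that, for all large $d$:*

1. *Some CNP of width $d$, gain at most $d^a$ and $\sigma\ge1$ has $n^2\mathcal D_n\le e^{-cd}$ for all $n\le d^{d/2}$.*
2. *For $K\ge1$, every CNP of width $d$ and gain at most $K$ has $\max_{n\le N}n^2\mathcal D_n\ge c/d$ whenever $N\ge(2dK)^{ad}$.*

*Proof.* For the first part, encode $\phi\phi^\top$ and $y\phi$, with $y$ clipped to $[-d,d]$. Fill the remaining coordinates, at least $d/2$ of them, with the counter of Theorem 3 at gain $d$. Decode by (5) with $g$ in place of $1/n$, raising the eigenvalues of $\hat M+g\Lambda^{-1}$ to at least $d^{-2}$. After composition with the projection onto the closed convex hull of the encoder's range, the decoders and their Lipschitz constants are bounded by $d^{O(1)}$.

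Suppose no label is clipped and $\hat M+\Lambda^{-1}/n\succeq d^{-2}I$. Then (6) gives $n^2\mathrm{KL}\le d^{O(1)}(ng-1)^2$. Clipping occurs with probability $O(ne^{-cd^2})$. The eigenvalue condition can fail only if $n\ge cd^2$, and then it fails with probability $O(e^{-cn})$ by Hoeffding's inequality. Since $\mathbb E\,\mathrm{KL}^2\le d^{O(1)}$ and $n\le d^{d/2}$, these events contribute $O(e^{-cd^2})$ to $n^2\mathcal D_n$. Theorem 3 bounds the rest.

For the second part, fix $\theta$ and a target with $\|\phi\|\ge1$. Such targets have positive probability. The function $g=2(\sigma(x_\dagger,\cdot)-1)/\|\phi\|^2$ defines a counter of gain at most $2K$. By (5), the variable $z_n=n(\sigma_n-1)-\|\phi\|^2/2$ satisfies $\mathbb E\min(1,z_n^2)=O(1/n)$. By (6),

$$\min\{1,(ng-1)^2\}=O\big(n^2\mathrm{KL}+\min(1,z_n^2)\big).$$

The capped form of Theorem 1 shows that the average of $n^2\mathcal D_n$ over scales is at least $c/d-O(1/\log N)$. Taking $a$ large gives the claim. $\square$

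For the limit $n\to\infty$ we enlarge the model class, which strengthens the lower bound. Call a CNP *admissible* if $\|h(x,y)\|\le B(1+|y|)$ for some $B$ and its decoders are locally Lipschitz in $r$. Let $d_0\le k(k+3)/2$ be the dimension, modulo constants, of the span of the functions $y\phi_i$ and $\phi_i\phi_j$.

**Theorem 5** (Optimal Constant). *An admissible CNP has $\liminf_n n\mathcal D_n>0$ if its width is below $d_0$ or its encoder is bounded. For every $d\ge d_0$,*

$$\min_{\text{admissible, width }d}\ \limsup_{n\to\infty}\,n^2\mathcal D_n=\frac{2\,\Gamma}{d-k+2},\qquad\Gamma=\frac12\operatorname{tr}\Lambda^{-1}+\frac14\mathbb E\|\phi\|^4 .$$

*Proof.* Let $\hat\theta=\hat M^{-1}\hat b$. Given $\theta$ and $x_\dagger$, formula (5) yields, in probability,

$$n\Big(\frac{\mu_n-\phi^\top\hat\theta}{\sqrt2},\ \sigma_n-1\Big)\longrightarrow a(\theta):=\Big(-\frac{\phi^\top\Lambda^{-1}\theta}{\sqrt2},\ \frac{\|\phi\|^2}2\Big).\tag{8}$$

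The same limit holds along parameters converging to $\theta$. Note that $\mathbb E\|a(\theta)\|^2=\Gamma$.

*Step 1: attainment.* Put $q=d-k$. Choose a bounded $\zeta(x)\in\mathbb R^q$ with mean zero and identity covariance, whose coordinates together with 1 span all $\phi_i\phi_j$. Let $h=(y\phi,\zeta)$, and let $\bar\zeta$ be the context average of $\zeta$. Compute $\tilde\theta$ like $\hat\theta$, but with the eigenvalues of $\hat M$ raised to at least $1/2$. Set

$$g=\frac{\|\bar\zeta\|^2}{q+2},\qquad\mu=\phi^\top(I-g\Lambda^{-1})\tilde\theta,\qquad\sigma=1+\frac{g\|\phi\|^2}2 .$$

By (7) and (8), $n^2\mathrm{KL}$ converges in law to $\|a(\theta)\|^2(\chi_q^2/(q+2)-1)^2$, where the two factors are independent. This limit has mean $2\Gamma/(q+2)$.

On $\{\hat M\succeq I/2\}$ we have $n(|\delta_\mu|+|\delta_\sigma|)=O\big((1+ng)(1+\|\hat b\|)\big)$, which has bounded moments of every order. The complement has exponentially small probability, and $\mathbb E\,\mathrm{KL}^2$ is bounded. By (6), the means converge.

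*Step 2: the encoder must contain the sufficient statistics.* Let $\mathcal H$ be the span of $1,h_1,\dots,h_d$ modulo null sets, which do not depend on $\theta$. Let $\rho(\theta)$ and $\Sigma(\theta)$ be the mean and covariance of $h$. Suppose that $\mathcal H$ omits some $y\phi_i$ or $\phi_i\phi_j$, as it must if $d<d_0$ or $h$ is bounded. The parameters for which all coordinates of the score $\phi(x)(y-\phi(x)^\top\theta)$ lie in $\mathcal H$ are then contained in a proper affine subspace. Fix any $\theta$ outside it.

The pair $\sqrt n\,\big(r_n-\rho(\theta),\ \mathbb E[\theta\mid C_n]-\theta\big)$ converges to a Gaussian pair $(U,Y)$. The conditional covariance $\Xi$ of $Y$ given $U$ is the covariance of the residual of the score after projection onto $\mathcal H$, so $\Xi\ne0$. Since $\mathbb E\phi^\top\Xi\phi=\operatorname{tr}\Xi$, targets with $\phi^\top\Xi\phi>0$ have positive probability. For these, $\phi^\top Y$ is not a function of $U$.

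The functions $u\mapsto\sqrt n\,\big(\mu(x_\dagger,\rho(\theta)+u/\sqrt n)-\phi^\top\theta\big)$ are uniformly Lipschitz on compact sets. If $\sqrt n\,\delta_\mu\to0$ in probability along a subsequence, tightness and the Arzelà–Ascoli theorem would give a function $f$ with $f(U)=\phi^\top Y$, a contradiction. Now (6) and Fatou's lemma give $\liminf_n n\mathcal D_n>0$.

*Step 3: reduction to counting.* We may now assume that $\hat M$ and $\hat b$ are affine functions of $r$. Removing affinely dependent coordinates only lowers $d$, so we may also assume that $\Sigma(\theta)$ is nonsingular. Both $\rho$ and $\Sigma$ are smooth in $\theta$.

Fix $\theta_0$ and a target with $\phi\ne0$, and abbreviate $a=a(\theta_0)$ and $\Sigma=\Sigma(\theta_0)$. The derivative $J$ of $\rho$ at $\theta_0$ is the covariance of $h$ with the score. The score lies in $\mathcal H$, so $J^\top\Sigma^{-1}J=I_k$. On a small ball around $\rho(\theta_0)$ define

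$$g(r)=\frac a{\|a\|^2}\cdot\Big(\frac{\mu(x_\dagger,r)-\phi^\top\hat\theta(r)}{\sqrt2},\ \sigma(x_\dagger,r)-1\Big).$$

Extend $g$ to a Lipschitz function on $\mathbb R^d$, and let $F_m$ be $mg$ clipped to $[0,1]$.

Fix $W$ and $u\in\mathbb R^k$. Put $\theta=\theta_0+u/\sqrt m$ and $n=\lceil me^t\rceil$ for $t\in[0,W]$, and let $m\to\infty$. We claim that

$$n^2\mathrm{KL}\ge\|a\|^2\big(e^tF_m(r_n)-1\big)^2-o_P(1).\tag{9}$$

This is immediate when $n^2\mathrm{KL}\ge\|a\|^2e^{2W}$. Otherwise (6) gives $\delta_\mu,\delta_\sigma=O(1/n)$. Then (9) follows from (7) and (8) by projecting $n(\delta_\mu/\sqrt2,\delta_\sigma)$ onto $a$ and clipping. The deficit in (9) is bounded, so its expectation tends to zero.

*Step 4: the Gaussian limit.* Condition each noise variable to have absolute value at most $\log m$. This changes the law of the context by $o(1)$ in total variation, and the mean and covariance of $h$ by $o(1/m)$. It makes $\|h\|=O(\log m)$. With $Q=(\log m)^2$, the scale $m$ is $Q$-regular for all large $m$, so Lemma 3 applies to $F_m$ and $F_m^2$. After integration in $t$, we may therefore replace $r_n$ on the right of (9), at a cost $o(1)$, by

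$$\mathcal N\big(\rho(\theta_0)+Ju/\sqrt m,\ e^{-t}\Sigma/m\big).$$

The function $F_m$ does not depend on $u$. Averaging over $u\sim\mathcal N(0,A^2I_k)$ gives a Gaussian family with constant mean and covariance $(A^2JJ^\top+e^{-t}\Sigma)/m$. Its Fisher information in $t$ is

$$\frac{d-k}2+\frac k{2(1+A^2e^t)^2}\le I_A:=\frac{d-k}2+\frac k{2A^4}.$$

Let $\pi_0$ be the prior density, which is bounded and continuous. Lemma 1 and bounded convergence give

$$\liminf_{m\to\infty}\ \mathbb E_u\Big[\pi_0(\theta)\int_0^Ww(t)\,n^2\,\mathbb E_\theta\mathrm{KL}\,dt\Big]\ge\frac{\pi_0(\theta_0)\|a\|^2}{(\sqrt{1+I_A}+2\pi/W)^2}.$$

Integrate over the target, and over $\theta_0$ with respect to Lebesgue measure. By translation invariance, the expression under the liminf integrates to $\int w(t)\,n^2\mathcal D_n\,dt$. Fatou's lemma gives

$$\limsup_nn^2\mathcal D_n\ge\Gamma\big(\sqrt{1+I_A}+2\pi/W\big)^{-2}.$$

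Letting $A,W\to\infty$ completes the proof. $\square$

**Remark 2** (Interpretation). *Taking $g=0$ in Step 1 shows that $\Gamma$ is the constant of plug-in least squares. An optimal CNP spends $k$ directions of its representation on locating the function. Each of the other $d-k$ directions supplies one chi-squared degree of freedom for estimating $n$.*

## 8 Discussion

Boundedness and Lipschitz continuity make the conditioning consistency gap small, and the same two conditions limit how well a CNP can express its uncertainty. With gain at most a sufficiently large fixed power of the width, Theorem 4 places the transition at $N=\exp(\Theta(d\log d))$. Below it, the excess log-loss can be an exponentially small multiple of $1/n^2$. Above it, the best multiple is of order at least $1/d$.

The obstruction disappears if $1/n$ is passed to the decoder, since (5) can then be evaluated directly. A single softmax cross-attention head with bounded logits and values does not remove it. At a fixed target, its output is a Lipschitz function of a bounded mean in dimension $d+1$, so Theorem 1 applies at that width.

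Our results concern what a model can represent on randomly sampled contexts. The constants are not optimized, the exact counter uses a discontinuous encoder, and we do not claim that training finds it. For fixed $K\ge K_0$, our bounds on the logarithm of the threshold differ by a factor of order $\log d$. Whether self-attention changes the threshold remains open.
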